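# Coarse vs. Fine Structured Pruning: Block Size Determines Effective Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

The Strong Lottery Ticket Hypothesis (SLTH) asks which functions can be obtained from a random network by pruning alone. Ferré, Giroire, Mallmann-Trenn and Natale showed that, with one hidden layer, removing neurons is much weaker than removing weights. We determine the cost of structure at every fixed depth, when a ReLU network of width $N$ is pruned in blocks of $N^\beta$ neurons and its output may be multiplied by one scalar.

The answer is a staircase with steps at $\beta_\ell=(\ell+1)/(2\ell+1)$, that is, at $1,\frac23,\frac35,\frac47,\dots$ For $\beta<\beta_\ell$, polynomial width suffices to approximate every small network that applies $\ell$ ReLU layers to low-degree polynomials, and the mask can be found efficiently. For $\beta>\beta_{\ell+1}$, no mask does better on high-dimensional inputs than such a network of quasi-polynomial size, however large the fixed depth of the random network. In particular, the width needed to $\varepsilon$-approximate one bias-free ReLU neuron jumps at $\beta=2/3$, from $\mathrm{poly}(d/\varepsilon)$ to at least $\exp(\min\{\varepsilon^{-c},cd\})$.

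## 1 Introduction

Large neural networks can often lose most of their parameters with little loss of accuracy. Frankle and Carbin (2019) proposed that trainable sparse subnetworks are already present at initialization. Experiments of Ramanujan et al. (2020) then led to the *Strong Lottery Ticket Hypothesis*, according to which some subnetworks need no training at all. When individual weights may be removed, this is a theorem, and logarithmic overparameterization suffices (Malach et al., 2020; Orseau et al., 2020; Pensia et al., 2020).

Hardware benefits most when large contiguous groups of parameters are removed together. Ferré et al. (2026) studied the simplest case, the removal of single neurons. They showed that a random network with one hidden layer then needs width $\Omega(1/\varepsilon)$ to approximate one bias-free ReLU neuron, and they left deeper networks open. Single neurons are also only the fine end of structured pruning, which extends to large groups of neurons. This leads to two questions: *how coarse can pruning be before the SLTH fails, and can a deeper random network make up for coarser pruning?*

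**Our Contribution.** We divide each hidden layer of a random network of width $N$ into blocks of $b=N^\beta$ neurons, each kept or removed as a whole. We show that the block size fixes an *effective depth*, which further random layers cannot increase. Up to quasi-polynomial changes in size, pruning reaches exactly the following functions.

| Granularity | Functions reachable by pruning |
|---|---|
| $2/3<\beta<1$ | low-degree polynomials |
| $3/5<\beta<2/3$ | one ReLU layer on top of polynomials |
| $\frac{\ell+2}{2\ell+3}<\beta<\frac{\ell+1}{2\ell+1}$ | $\ell$ ReLU layers on top of polynomials |
| $\beta\le1/2$ | any fixed number of ReLU layers |

For $b=1$, the last row gives an SLTH for neuron pruning alone, for targets of fixed depth, with polynomial width and a polynomial-time algorithm. The first row gives a stretched-exponential lower bound for a single neuron that holds at every fixed depth.

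The main technical result concerns one unpruned random network of width $b$. Even on events of probability $\exp(-b^{(\ell+1)/(\ell+2)-\delta})$, it fits a given target no better than a network with $\ell$ ReLU layers on top of polynomials (Proposition 5).

## 2 Related Work

Malach et al. (2020) related neuron pruning with one hidden layer to random features. The limitations of random features are well understood (Yehudai and Shamir, 2019), and in high dimension they behave like low-degree polynomials (Ghorbani et al., 2021). Ferré et al. (2026) treated the bias-free case by a union bound over subnetworks and an analysis of breakpoints. We take their union bound as our starting point. On the positive side, da Cunha et al. (2023) obtained structured tickets in convolutional networks by combining filter removal with blocked masks inside filters. We know of no earlier result relating block size to expressible depth.

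Large deviation principles for Gaussian networks, at speed proportional to the width and for a fixed input domain, were proved by Vogel (2024) and Macci et al. (2026). Papagiannouli et al. (2026) connect them to feature learning. We need smaller speeds and growing dimension. Closest in spirit is the heuristic scaling theory of Rubin et al. (2025) for Bayesian networks. There, a few specialized neurons create a spike in the next layer's kernel, with strength inversely proportional to the width. Our construction uses this mechanism, and our lower bound shows that no other mechanism yields more depth.

The decoupling in Lemma 8 adapts the Gaussian rotation argument of Maurey and Pisier (Pisier, 1986).

## 3 Preliminaries and Setup

We write $\sigma(t)=\max\{t,0\}$, $|\cdot|$ for the Euclidean norm, and $\mathbb S$ for the unit sphere of $\mathbb R^d$. The random network is
$$g(x)=\langle\alpha,\sigma(W_L\cdots\sigma(W_1x))\rangle ,$$
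with independent $\mathcal N(0,1)$ weights and no biases. Each hidden layer has width $N=Kb\ge d\ge2$ and consists of $K$ fixed blocks of $b$ neurons. The *granularity* is $\beta=\log b/\log N$, and we put $\beta_\ell=(\ell+1)/(2\ell+1)$.

**Definition 1 (Ticket).** A mask $S$ selects a set of blocks in each hidden layer, and $g_S$ is the network that remains. A *ticket* is a function $\lambda g_S$ with $\lambda\in\mathbb R$.

Since ReLU is homogeneous, the gain $\lambda$ makes this definition independent of the initialization variance of each layer. Allowing it strengthens our lower bounds. Our upper bounds use it, with $\lambda>0$.

**Definition 2 (Target classes).** Let $\mathbf m_r(x)$ list the monomials of degree at most $r$. The class $\mathcal F_\ell(M)$ consists of the real functions
$$F(x)=A_{\ell+1}\,\sigma(A_\ell\cdots\sigma(A_1\mathbf m_r(x))),$$
where $r\ge2$ is even, $(dr)^r\le M$, and each $A_j$ has at most $M$ rows and entries in $[-M,M]$.

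Thus $\mathcal F_0(M)$ consists of polynomials. For $M$ polynomial in its dimension, width and weights, an ordinary ReLU network with $\ell$ hidden layers belongs to $\mathcal F_\ell(M)$. Biases are obtained from the constant monomial.

**Definition 3 (Spread inputs).** A probability measure $\mu$ on $\mathbb S$ is *spread* if independent $x,x'\sim\mu$ satisfy $\Pr(|\langle x,x'\rangle|>1/2)\le N^{-10}$.

For the uniform measures on $\mathbb S$ and on $\{\pm d^{-1/2}\}^d$, this probability is at most $2e^{-d/8}$. Both are therefore spread when $N\le e^{d/100}$.

For $G\subseteq\mathbb S$ and $h:G\to\mathbb R^m$, define
$$\|h\|_{2,G}=\Big(\int_G|h|^2d\mu\Big)^{1/2},\qquad \|h\|_{\mathrm{op},G}=\sup_{|y|=1}\|\langle y,h\rangle\|_{2,G}.$$
We omit $G$ when $G=\mathbb S$. The supremum is at most twice the maximum over a $1/2$-net, which can be chosen with at most $5^m$ points. For an orthogonal projection $P$ of rank $D$,
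$$\|Ph\|_{2,G}\le\sqrt D\,\|h\|_{\mathrm{op},G}.\tag{1}$$

We use three standard facts (Boucheron et al., 2013; Vershynin, 2018).

- **(T1)** A $\kappa$-Lipschitz function $\varphi$ of a standard Gaussian vector has variance at most $\kappa^2$, and $\mathbb Ee^{s(\varphi-\mathbb E\varphi)}\le e^{s^2\kappa^2/2}$ for all real $s$.
- **(T2)** An $m\times k$ standard Gaussian matrix has norm at most $\sqrt m+\sqrt k+s$, except with probability $e^{-s^2/2}$.
- **(T3)** An average of $m$ independent variables of bounded subexponential norm is within $O(\sqrt{s/m}+s/m)$ of its mean, except with probability $2e^{-s}$.

Finally, symmetry gives, for a standard Gaussian vector $w$,
$$2\,\mathbb E[\langle w,e\rangle\sigma(\langle w,h\rangle)]=\langle e,h\rangle,\qquad 2\,\mathbb E\,\sigma(\langle w,h\rangle)^2=|h|^2.\tag{2}$$

## 4 Main Results

Fix integers $\ell\ge0$ and $L\ge1$, and a number $\delta>0$. The constants $c,C>0$ depend only on these, and $N$ is assumed large in terms of them.

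**Theorem 1 (Coarse blocks limit the depth).** *Let $\beta\ge\beta_{\ell+1}+\delta$, let $\mu$ be spread, and let $\|f\|_2\le1$. With probability at least $1-e^{-N^c}$, the following holds. For every ticket $\lambda g_S$, there are $F\in\mathcal F_\ell(e^{\log^CN})$ and a set $G$ with $\mu(G)\ge1-N^{-c}$ such that*
$$\|F-f\|_{2,G}\le(1+N^{-c})\,\|\lambda g_S-f\|_2 .$$

*Proof Idea.* There are $2^{KL}$ masks, so it suffices to understand one random network outside an event of probability $e^{-H}$, with $H$ slightly above $KL$.

We split each layer into a *signal*, formed by slightly more than $H$ principal components, and the remaining *noise*. The noise is never small, and it is too diffuse to be steered at cost $e^{-H}$. It therefore averages each ReLU into an analytic activation. Neurons with preactivations of ordinary size can then be replaced by polynomials.

Only about $H$ of the $b$ or more neurons in a layer can have large preactivations. Passing through these neurons attenuates a signal by about $\sqrt{H/b}$, while the output weights amplify it by at most about $\sqrt H$. Contributions that pass through them $\ell+1$ times are thus negligible when $H(H/b)^{\ell+1}\ll1$. This is the condition $\beta>\beta_{\ell+1}$. $\square$

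Section 5 contains the full proof. The next theorem, proved in Appendix B, gives the matching construction.

**Theorem 2 (Finer blocks attain the depth).** *Let $\beta\le\beta_\ell-\delta$ and $L\ge2\ell+2$. With probability at least $1-e^{-N^c}$, every $F\in\mathcal F_\ell(N^c)$ has a ticket with*
$$\sup_{x\in\mathbb S}|\lambda g_S(x)-F(x)|\le N^{-c}.$$
*For each given $F$, a randomized algorithm finds such a ticket with the same probability, using $N^{C}$ arithmetic operations.*

To combine the theorems, let $\mu$ be uniform on the sphere or on the cube, and let $(f_d)$ be targets with $\|f_d\|_2\le1$. Say that possibly random functions $h_d$ *approximate* $(f_d)$ if there are deterministic sets $G_d$ with $\mu(G_d)\to1$ and $\|h_d-f_d\|_{2,G_d}\to0$ in probability. *Quasi-polynomial* means at most $\exp(\log^{O(1)}d)$.

**Corollary 3 (Effective depth).** *Let $\beta_{\ell+1}<\beta<\beta_\ell$ and $L\ge2\ell+2$. The following are equivalent.*

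1. *Tickets approximate $(f_d)$, for some quasi-polynomial widths with granularity tending to $\beta$.*
2. *Members of $\mathcal F_\ell(M_d)$ approximate $(f_d)$, for some quasi-polynomial $M_d$.*

Between the steps, the effective depth is therefore $\lfloor(1-\beta)/(2\beta-1)\rfloor$. For the target studied by Ferré et al., we obtain a sharp threshold.

**Corollary 4 (A single neuron).** *Let $f(x)=\sigma(\langle w^\star,x\rangle)$ with $|w^\star|=\sqrt d$, and let $\varepsilon\in(0,1)$. Each of the following holds with probability at least $1-e^{-N^c}$.*

1. *If $\beta\le\frac23-\delta$, $L\ge4$ and $N\ge(d/\varepsilon)^C$, some ticket is within $\varepsilon$ of $f$ on the whole unit ball.*
2. *If $\beta\ge\frac23+\delta$ and $N\le\exp(\min\{\varepsilon^{-c},d/100\})$, no ticket is within $\varepsilon$ of $f$, even in $L^2$ of the uniform measure on $\mathbb S$.*

Both corollaries are proved in Appendix C.

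## 5 Proof of Theorem 1

### 5.1 Union bound over all masks

**Proposition 5.** *Let $g$ be a Gaussian network with hidden widths $m_1,\dots,m_L\in[b,N]$. Let $\mu$ be spread, let $\|f\|_2\le1$, and let $H\ge1$ satisfy $H^{\ell+2}\le b^{\ell+1}N^{-\delta}$. With probability at least $1-e^{-H}$, there are $F\in\mathcal F_\ell(e^{\log^CN})$ and $G$ with $\mu(G)\ge1-N^{-c}$ such that*
$$\|F-f\|_{2,G}\le(1+N^{-c})\min_\lambda\|\lambda g-f\|_2 .$$

To deduce Theorem 1, take $H=2LN^{1-\beta_{\ell+1}-\delta/2}$. The hypothesis on $H$ holds because $(\ell+2)(1-\beta_{\ell+1})=(\ell+1)\beta_{\ell+1}$. Moreover, $H\ge KL+N^{\delta/2}$. A mask that empties a layer gives $g_S=0$, and we take $F=0$. Every other fixed mask gives a network as in Proposition 5. The total failure probability is at most $2^{KL}e^{-H}\le e^{-N^{\delta/2}}$.

We now prove the proposition. By homogeneity, we may normalize the network as
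$$h_0=x,\qquad h_t=\sqrt{2/m_t}\;\sigma(W_th_{t-1}),\qquad g=\langle\alpha,h_L\rangle .$$
Set
$$\theta=N^{\frac{\delta}{2(L+1)(\ell+2)}},\quad D_t=\lceil H\theta^{L+1-t}\rceil\ \ (0\le t\le L),\quad D=D_0,\quad\eta=\frac Db,\quad\tau=\frac1{\log^{3}N}.$$
The hypothesis on $H$ gives
$$D\eta^{\ell+1}\le N^{-c},\qquad 1/N\le\eta\le N^{-c},\qquad D_t/D_{t-1}\le2/\theta.\tag{3}$$

We use the following conventions.

- The symbol $\Lambda$ denotes a quantity at most $\log^CN$. Like $c$ and $C$, it may change from line to line.
- An event is *negligible* if its probability is at most $e^{-c\sqrt\theta H}$. Lemmas 6, 7, 9 and 11 hold outside negligible events. We also discard the negligible event that some weight exceeds $N$ in absolute value.
- We maintain sets $\mathbb S=G_0\supseteq G_1\supseteq\dots\supseteq G_L$, where $G_t$ is determined by $W_1,\dots,W_t$ and $\mu(G_t)\ge1-N^{-c}$. Each lemma may shrink these sets, which preserves all earlier upper bounds.
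- When layer $t$ is under discussion, we write $m=m_t$ and $W=W_t$. The rows of $W$ are $w_i$, and $W_J$ is the submatrix with rows in $J$.

Suppose that a property of layer $t$ fails with conditional probability at most $Ce^{-D}$ for each fixed $x\in G_{t-1}$. By Fubini's theorem and Markov's inequality, outside a negligible event it fails on a set of measure at most $1/N$. We may then assume that it holds on all of $G_t$.

### 5.2 High frequencies in the first layer

Let $\omega=\sqrt{20\log N}$, and define
$$R_0(z)=\cos\omega z,\qquad R_1(z)=-\frac1\pi\int_\omega^\infty\frac{\cos\xi z}{\xi^2}d\xi,\qquad R_2(z)=-\frac2\pi\int_\omega^\infty\frac{\sin\xi z}{\xi^3}d\xi .$$
Since $|z|=\frac2\pi\int_0^\infty(1-\cos\xi z)\xi^{-2}d\xi$, we have
$$(\sigma-R_1)(z)=\frac z2+\frac1{\pi\omega}+\frac1\pi\int_0^\omega\frac{1-\cos\xi z}{\xi^2}d\xi,\qquad(\sigma^2-R_2)(z)=2\int_0^z(\sigma-R_1).\tag{4}$$
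Both functions in (4) are entire. The next lemma shows that the remainders $R_k$ are nearly orthogonal across neurons.

**Lemma 6.** *There is a set $I_1$ of at most $D$ rows of $W=W_1$ such that:*

1. *every $i\notin I_1$ satisfies $\mu\{x:|\langle w_i,x\rangle|>\log N\}\le N^{-2}$;*
2. *for $k=0,1,2$, the map $\rho_k(x)=(\mathbf 1_{i\notin I_1}R_k(\langle w_i,x\rangle))_i$ satisfies $\|\rho_k\|_{\mathrm{op}}\le\sqrt2$;*
3. *$|W_{I_1}x|\le\Lambda\sqrt D$ on $G_1$.*

*Proof.* Each $R_k$ is the Fourier transform of a complex measure of total variation at most $1$, supported on $\{|\xi|\ge\omega\}$. In particular, $|R_k|\le1$. If $|\langle x,x'\rangle|\le1/2$ and $|\xi|,|\xi'|\ge\omega$, then $|\xi x+\xi'x'|\ge\omega$. For such $x,x'$,
$$|\mathbb E\,R_k(\langle w,x\rangle)R_k(\langle w,x'\rangle)|\le e^{-\omega^2/2}=N^{-10}.$$
Since $\mu$ is spread, Fubini's theorem gives, for independent Gaussian vectors $w,w'$,
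$$\mathbb E\Big(\int R_k(\langle w,x\rangle)R_k(\langle w',x\rangle)\,d\mu\Big)^2\le2N^{-10}.$$

Say that $w$ and $w'$ *clash* if this integral exceeds $1/N$ in absolute value for some $k$. A clash has probability at most $6N^{-8}$. Call $w$ *heavy* if it clashes with a fresh $w'$ with probability above $N^{-4}$. A row is heavy with probability at most $6N^{-4}$.

Expose the rows in order. Put $i$ in $I_1$ if $w_i$ is heavy, violates the bound in item 1, or clashes with an earlier row outside $I_1$. Given the earlier rows, this has probability at most
$$6N^{-4}+2N^2e^{-\log^2N/2}+N^{-3}\le N^{-2}.$$
Hence $\Pr(|I_1|\ge D)\le\binom NDN^{-2D}\le N^{-D}$.

The Gram matrix of the coordinates of $\rho_k$ has diagonal entries at most $1$ and other entries at most $1/N$ in absolute value. This gives item 2. For fixed $x$, (T2) and a union bound give $\max_{|J|\le D}|W_Jx|\le C\sqrt{D\log N}$, except with probability $e^{-D}$. This gives item 3. $\square$

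### 5.3 Signal and noise

Let $P_t$ project onto the top $D_t$ eigenvectors of $\int_{\{|h_t|\le2\}}h_th_t^\top d\mu$. This matrix has trace at most $4$. So, whenever $|h_t|\le2$ on $G_t$,
$$\|h_t-P_th_t\|_{\mathrm{op},G_t}\le2D_t^{-1/2}.\tag{5}$$
Thus the noise $h_t-P_th_t$ is small in each direction. Its total length, however, is not small.

**Lemma 7 (Noise persists).** *For $1\le t\le L$, on $G_t$ we have $\big||h_t|^2-1\big|\le N^{-c}$ and $|h_t-P_th_t|^2\ge4\tau$.*

*Proof.* We construct a diffuse vector that correlates with $h_t$. Put $e_1=\sqrt{2/m_1}\,\rho_0$ and $e_t=\sqrt{2/m_t}\,W_te_{t-1}$. For $Z\sim\mathcal N(0,1)$, two integrations by parts and the Riemann–Lebesgue lemma give
$$\gamma_0:=2\,\mathbb E[\sigma(Z)\cos\omega Z]=-(1+o(1))\sqrt{2/\pi}\;\omega^{-2}.$$
We claim that, on $G_t$,
$$|h_t|^2=1\pm C\sqrt\eta,\qquad|e_t|\le2^t,\qquad\langle h_t,e_t\rangle=\gamma_0\pm\Lambda\sqrt\eta .$$
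For $t=1$, apply (T3) with $s=D$ to the sums over all rows. By Lemma 6, omitting the rows in $I_1$ changes the inner product by at most $\frac2m\sqrt D\,|W_{I_1}x|\le\Lambda\eta$. For $t\ge2$, condition on the earlier layers and use (2) and (T3).

Next, $\|e_t\|_{\mathrm{op},G_t}\le C/\sqrt b$. For $t=1$ this follows from Lemma 6. For $t\ge2$ and a fixed unit vector $y$, (T1) gives
$$\|\langle W^\top y,e_{t-1}\rangle\|_{2,G_{t-1}}\le2^{t-1}+\sqrt{6m}\,\|e_{t-1}\|_{\mathrm{op},G_{t-1}},$$
except with probability $e^{-3m}$. A union bound over a $1/2$-net completes the induction.

By (1), $\|P_te_t\|_{2,G_t}\le C\sqrt\eta$. After removing a set of measure at most $\sqrt\eta$, we have $|P_te_t|\le C\eta^{1/4}$ on $G_t$. Therefore
$$2^t\,|h_t-P_th_t|\ge|\langle h_t,e_t\rangle|-|h_t||P_te_t|\ge c/\log N,$$
which proves the lemma. $\square$

### 5.4 Construction of a smoothed network

For $\Psi:\mathbb R^m\to\mathbb R$, write $\bar\Psi(z,v)=\mathbb E\Psi(z+\sqrt vZ)$ with $Z\sim\mathcal N(0,I_m)$. The next lemma says that an error of small operator norm acts on the following layer like fresh Gaussian noise.

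**Lemma 8 (Decoupling).** *Let $P$ be an orthogonal projection of $\mathbb R^n$, and let $h,u:G\to\mathbb R^n$ be deterministic, with $u=Pu$. Suppose that $\|h-u\|_{\mathrm{op},G}\le\kappa$ and that, on $G$,*
$$|h|\le2,\qquad|h|^2-|Ph|^2\ge\tau,\qquad|h|^2-|u|^2\ge\tau .$$
*Let $\Psi$ be $1$-Lipschitz, and let $W$ be an $m\times n$ standard Gaussian matrix. Except with probability $2e^{-3m}$,*
$$\big\|\Psi(Wh)-\bar\Psi(Wu,|h|^2-|u|^2)\big\|_{2,G}\le C\tau^{-1/2}(1+\kappa\sqrt m).$$

*Proof.* Write the difference as $X+Y$, where
$$X=\Psi(Wh)-\bar\Psi(WPh,|h|^2-|Ph|^2).$$
Condition on $WP$. Each $X(x)$ is then centered, with variance at most $4$ by (T1). Since $(I-P)h=(I-P)(h-u)$, the quantity $\|X\|_{2,G}$ is a $\kappa$-Lipschitz function of $W(I-P)$. Thus $\|X\|_{2,G}\le2+\kappa\sqrt{6m}$, except with probability $e^{-3m}$.

To bound $Y$, put $\zeta=Ph-u$, so that $|\zeta|\le4$ and $\|\zeta\|_{\mathrm{op},G}\le\kappa$. For $s\in[0,1]$, let $u_s=u+s\zeta$ and $v_s=|h|^2-|u_s|^2$. Convexity gives $v_s\ge\tau$. The heat equation $\partial_v\bar\Psi=\frac12\Delta\bar\Psi$ yields
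$$Y=\int_0^1\Big(\langle\nabla\bar\Psi(Wu_s,v_s),W\zeta\rangle-\langle u_s,\zeta\rangle\,\Delta\bar\Psi(Wu_s,v_s)\Big)ds .$$

Let $W'$ be an independent copy of $W$, and let $\gamma=\sqrt\tau/4$. The Gaussian matrices $W^+=W+\gamma W'$ and $W^-=W-W'/\gamma$ are uncorrelated, hence independent. Define
$$J_s=\nabla\bar\Psi(W^+u_s,\;v_s-\gamma^2|u_s|^2).$$
The variance argument is positive, and $|J_s|\le1$. Averaging over $W'$, and using Gaussian integration by parts for the second identity, we get
$$\mathbb E[J_s\mid W]=\nabla\bar\Psi(Wu_s,v_s),\qquad\mathbb E[\langle J_s,W'\zeta\rangle\mid W]=\gamma\langle u_s,\zeta\rangle\,\Delta\bar\Psi(Wu_s,v_s).$$
Consequently $Y=\mathbb E[\langle J,W^-\zeta\rangle\mid W]$, where $J=\int_0^1J_s\,ds$ depends only on $W^+$ and $x$.

Put $T=\|\langle J,W^-\zeta\rangle\|_{2,G}$ and $\varsigma=\sqrt{1+\gamma^{-2}}$. Given $W^+$, the variable $T$ has mean at most $4\varsigma$. It is also a $\kappa\varsigma$-Lipschitz function of the standard Gaussian matrix $W^-/\varsigma$. Since $\|Y\|_{2,G}\le\mathbb E[T\mid W]$, Jensen's inequality and (T1) give, for all $a>0$,
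$$\mathbb Ee^{a\|Y\|_{2,G}}\le\mathbb Ee^{aT}\le e^{4a\varsigma+a^2\kappa^2\varsigma^2/2}.$$
Hence $\|Y\|_{2,G}\le\varsigma(4+\kappa\sqrt{6m})$, except with probability $e^{-3m}$. $\square$

For $k=1,2$ and scalar $z$, let $\Gamma_k(z,v)=\mathbb E\,\sigma(z+\sqrt vZ)^k$. The *smoothed network* tracks a signal $u_t$, a squared norm $q_t$, and a noise variance $v_t=q_t-|u_t|^2$. Its first layer is
$$u_1=P_1\big(h_1-\sqrt{2/m_1}\,\rho_1\big),\qquad q_1=|h_1|^2-\frac2{m_1}\sum_i(\rho_2)_i .\tag{6}$$
For $t\ge2$, it is defined on $G_{t-1}$ by
$$u_t=\sqrt{2/m}\;P_t\big(\Gamma_1(\langle w_i,u_{t-1}\rangle,v_{t-1})\big)_i,\qquad q_t=\frac2m\sum_i\Gamma_2(\langle w_i,u_{t-1}\rangle,v_{t-1}).\tag{7}$$

**Lemma 9.** *For $1\le t\le L$,*
$$\|P_th_t-u_t\|_{\mathrm{op},G_t}+\big\|q_t-|h_t|^2\big\|_{2,G_t}\le\Lambda D_{t-1}^{-1/2}.\tag{8}$$
*Moreover, on $G_t$ we have $|u_t|\le3/2$, $\ 3\tau\le v_t\le3/2$ and $|h_t|^2-|u_t|^2\ge3\tau$.*

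*Proof.* We first note that (8) implies the pointwise claims. By (1) and (3), it gives $\|P_th_t-u_t\|_{2,G_t}\le\Lambda\theta^{-1/2}$. By Markov's inequality, we may shrink $G_t$ so that both differences in (8) are at most $N^{-c}$ at every point. Lemma 7 then gives the stated bounds.

For $t=1$, (8) follows from Lemma 6, since $m_1\ge D_0$.

Let $t\ge2$, condition on the earlier layers, and drop the index $t-1$ from $h,u,v,q,P,G$. By (5) and induction, Lemma 8 applies with $\kappa=\Lambda D_{t-1}^{-1/2}$. Apply it to $\Psi(z)=\langle y,\sigma(z)\rangle$ for all $y$ in a $1/2$-net, and to $\Psi_0(z)=|\sigma(z)|$. The total failure probability $2(5^m+1)e^{-3m}$ is negligible. With $\hat v=|h|^2-|u|^2$, we obtain
$$\big\|h_t-\sqrt{2/m}\,(\Gamma_1(\langle w_i,u\rangle,\hat v))_i\big\|_{\mathrm{op},G}+\big\||h_t|-\sqrt{2/m}\;\bar\Psi_0(Wu,\hat v)\big\|_{2,G}\le\Lambda D_{t-1}^{-1/2}.$$

Replacing $\hat v$ by $v$ changes each of the two functions pointwise by at most $\sqrt2\,|\sqrt v-\sqrt{\hat v}|\le\Lambda\big|q-|h|^2\big|$. By induction, this costs at most $\Lambda D_{t-2}^{-1/2}$. Applying $P_t$ now gives the first half of (8).

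Finally, $q_t=\frac2m\mathbb E\,\Psi_0(Wu+\sqrt vZ)^2$. By the variance bound in (T1), $\sqrt{q_t}$ is within $\sqrt{2v/m}$ of $\sqrt{2/m}\,\bar\Psi_0(Wu,v)$. Hence $\||h_t|-\sqrt{q_t}\|_{2,G}\le\Lambda D_{t-1}^{-1/2}$. Shrinking $G_t$ so that $\sqrt{q_t}\le2$ gives the second half of (8). $\square$

### 5.5 Construction of a shallow network

Write $\mathcal Q_j=\mathcal F_j(e^\Lambda)$, and call an error *tiny* if it is at most $N^Ce^{-\log^2N}$. We apply the next lemma in a bounded number of rounds, each of which may enlarge $\Lambda$. Its proof is in Appendix A.

**Lemma 10.** *The class $\mathcal Q_j$ is contained in $\mathcal Q_{j+1}$, and is closed under linear combinations with $e^\Lambda$ terms and coefficients bounded by $e^\Lambda$. The following hold up to a tiny uniform error.*

1. *If $F_1,F_2\in\mathcal Q_j$, then $\Gamma_k(F_1,\max\{F_2,\tau\})\in\mathcal Q_{j+1}$.*
2. *A polynomial of degree $\Lambda$, with coefficients bounded by $e^\Lambda$, in $e^\Lambda$ members of $\mathcal Q_j$ belongs to $\mathcal Q_j$.*
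3. *For $|z|\le\log N$ and $\tau\le v\le2$, the functions $\Gamma_k(z,v)$ and $(\sigma^k-R_k)(z)$, $k=1,2$, are polynomials of degree $\Lambda$ with coefficients bounded by $e^\Lambda$.*

Each additional ReLU layer in the approximation now gains a factor $\sqrt\eta$ in accuracy.

**Lemma 11.** *For $1\le t\le L$ and $0\le j\le\ell$, there are maps $u_t^j=P_tu_t^j$ and $v_t^j$, determined by $W_1,\dots,W_t$, whose coordinates belong to $\mathcal Q_j$ and which satisfy*
$$|u_t^j-u_t|+|v_t^j-v_t|\le\Lambda\eta^{(j+1)/2}\quad\text{on }G_t .$$

*Proof.* It suffices to approximate $u_t$ and $q_t$, because $v_t=q_t-|u_t|^2$ is then handled by Lemma 10(2). Since $\eta\ge1/N$, tiny errors can be ignored. We always apply $P_t$ last, so that $u_t^j=P_tu_t^j$ holds exactly.

**The first layer.** In (6), a row $i\notin I_1$ contributes $(\sigma^k-R_k)(\langle w_i,x\rangle)$, with $k=1$ for $u_1$ and $k=2$ for $q_1$. After removing a set of measure at most $1/N$, all these arguments lie in $[-\log N,\log N]$. We replace these terms by polynomials, using Lemma 10(3).

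A row $i\in I_1$ contributes $\sigma(\langle w_i,x\rangle)^k$. For $j\ge1$ we keep these terms, using Lemma 10(2) for the squares. For $j=0$ we omit them, which costs at most $\Lambda\sqrt\eta$ by Lemma 6(3).

**Later layers.** Condition on $W_1,\dots,W_{t-1}$. Write $z=(u_{t-1},v_{t-1})$ and $z^j=(u_{t-1}^j,v_{t-1}^j)$. On $G_{t-1}$, all these points lie in
$$\Omega=\{(u,v):u=P_{t-1}u,\ |u|\le2,\ \tau\le v\le2\}.$$
Let $I$ be the set of rows $i$ for which
$$\mu\{x\in G_{t-1}:\max_j|\langle w_i,u_{t-1}^j(x)\rangle|>\log N\}>N^{-2}.$$
Rows belong to $I$ independently, each with probability at most $2(\ell+1)N^2e^{-\log^2N/8}\le N^{-2}$. Thus $|I|\le D$ outside a negligible event. After removing a set of measure at most $1/N$, we have $|\langle w_i,u_{t-1}^j\rangle|\le\log N$ on $G_t$ for all $i\notin I$ and all $j$.

By (T2) and a union bound, outside a negligible event we also have
$$\|WP_{t-1}\|\le3\sqrt m,\qquad\max_{|J|\le D}\|W_JP_{t-1}\|\le C\sqrt{D\log N}.\tag{9}$$

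For a set $J$ of rows, let $\xi_J(u,v)\in\mathbb R^m$ have coordinates $\sqrt{2/m}\,\mathbf 1_{i\in J}\,\sigma(\langle w_i,u\rangle+\sqrt vZ_i)$, and set
$$\Phi_J(u,v)=\big(P_t\,\mathbb E_Z\xi_J,\ \mathbb E_Z|\xi_J|^2\big),\qquad a_J=\frac{\|W_JP_{t-1}\|+\sqrt{|J|}}{\sqrt m}\le4 .$$
As a map from $\Omega$ to square-integrable random vectors, $\xi_J$ is bounded by $Ca_J$ and is $\Lambda a_J$-Lipschitz. The same therefore holds for $\Phi_J$. By (9), $a_I\le\Lambda\sqrt\eta$.

Equation (7) reads $(u_t,q_t)=\Phi_{I^c}(z)+\Phi_I(z)$. We approximate it by
$$\Phi_{I^c}(z^0)\quad\text{if }j=0,\qquad\qquad\Phi_{I^c}(z^j)+\Phi_I(z^{j-1})\quad\text{if }j\ge1 .$$
In both cases the error is at most $\Lambda\eta^{(j+1)/2}+\Lambda\sqrt\eta\cdot\eta^{j/2}$, as required.

On $G_t$, up to tiny errors, $\Phi_{I^c}(z^j)$ is a polynomial in $z^j$ by Lemma 10(3). Its coordinates are therefore in $\mathcal Q_j$ by Lemma 10(2). The coordinates of $\Phi_I(z^{j-1})$ are in $\mathcal Q_j$ by Lemma 10(1). $\square$

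### 5.6 Back to the output

Let $G=G_L$ and $P=P_L$. Split $g=Y+X$, where $Y=\langle P\alpha,h_L\rangle$ and $X=\langle\alpha-P\alpha,h_L\rangle$. Outside a negligible event, $|P\alpha|\le2\sqrt{D_L}$. By Lemmas 9 and 11 and by (3), the function $F_0=\langle\alpha,u_L^\ell\rangle\in\mathcal Q_\ell$ satisfies
$$\|Y-F_0\|_{2,G}\le\Lambda\sqrt{D_L}\,\big(D_{L-1}^{-1/2}+\eta^{(\ell+1)/2}\big)\le N^{-c}.\tag{10}$$

Now condition on the hidden layers and on $P\alpha$. Let $\Pi$ be the orthogonal projection of $L^2(G,\mu)$ onto the span of $Y$ and $f$. By Lemma 7 and (5),
$$\mathbb E\|X\|_{2,G}^2\ge3\tau,\qquad\mathbb E\|\Pi X\|_{2,G}^2\le8/D_L .$$
Both norms are $2D_L^{-1/2}$-Lipschitz functions of $\alpha-P\alpha$. By (T1), either deviates from its mean by $\theta^{-1/4}$ with probability at most $2e^{-\sqrt\theta H/8}$. So, outside a negligible event,
$$\|\Pi X\|_{2,G}\le2\theta^{-1/4},\qquad\|X-\Pi X\|_{2,G}\ge\sqrt\tau .$$

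Let $\lambda$ minimize $\varepsilon=\|\lambda g-f\|_2$, so that $\varepsilon\le1$. Applying $I-\Pi$ and $\Pi$ to $\lambda g-f$ gives, respectively,
$$|\lambda|\le\varepsilon/\sqrt\tau,\qquad\|\lambda Y-f\|_{2,G}\le\varepsilon+2|\lambda|\theta^{-1/4}.$$
With (10), this shows that $F=\lambda F_0\in\mathcal Q_\ell$ satisfies $\|F-f\|_{2,G}\le(1+N^{-c})\varepsilon$.

We have discarded a bounded number of negligible events, whose total probability is at most $e^{-H}$. This proves Proposition 5, and with it Theorem 1. $\square$

## 6 Conclusion and Future Work

For block pruning at fixed depth, the block size determines how many nonlinear layers a mask can program. Blocks of at most $\sqrt N$ neurons allow any fixed number of layers. Blocks polynomially larger than $N^{2/3}$ leave only low-degree polynomials, and the range in between follows the staircase $\beta_\ell$.

Corollary 4 shows that expressive power strictly drops at $\beta=2/3$. At the later steps, Corollary 3 identifies the classes on both sides, but we do not prove that they differ. That is a depth separation question for the classes $\mathcal F_\ell$, and such questions face known barriers from circuit complexity (Vardi and Shamir, 2020). If this hierarchy does not collapse, then $\beta=1/2$ is exactly the largest granularity at which the SLTH holds for all targets of fixed depth.

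It remains open whether the quasi-polynomial size in Theorem 1 can be made polynomial at constant accuracy. Other natural extensions are to depth growing with $N$ and to two-dimensional tiles of weights.

## A Omitted Proofs

*Proof of Lemma 10.* The inclusion follows from $z=\sigma(z)-\sigma(-z)$. Linear combinations are computed by running networks in parallel. Note also that $\mathcal Q_j$ contains the constant $1$, and that its members are bounded by $e^\Lambda$ on $\mathbb S$.

We use the following classical approximation. Let $\Phi$ be a function on $[-R,R]^n$, where $n\le\Lambda$ and where $R$, $\sup|\Phi|$ and $\mathrm{Lip}(\Phi)$ are at most $e^\Lambda$. Then, for any prescribed accuracy $e^{-\Lambda}$, $\Phi$ is approximated by a ReLU network with one hidden layer and biases, whose width and weights are at most $e^{\Lambda'}$. Here $\Lambda'$ is again polylogarithmic.

To see this, extend $\Phi$ by reflection to a periodic Lipschitz function. Its coordinatewise Fejér mean of order $p$ has error $O(nR\,\mathrm{Lip}(\Phi)\log p/p)$. This mean is a sum of at most $(2p+1)^n$ sinusoids of linear forms, each with amplitude at most $\sup|\Phi|$. Take $p$ quasi-polynomial in $N$, and replace each sinusoid by its piecewise-linear interpolant on a quasi-polynomial grid.

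Item 1 is the case $n=2$.

Item 2 is immediate for $j=0$, because $d\le N$. For $j\ge1$, expand the polynomial in the neurons of the last hidden layers. This gives $e^\Lambda$ terms $\prod_{i\le n}\sigma(F_i)$, with $n\le\Lambda$, $F_i\in\mathcal Q_{j-1}$ and coefficients bounded by $e^\Lambda$. Apply the approximation above to $\Phi(y)=\prod_i\sigma(y_i)$, with an accuracy that makes the total error tiny.

For item 3, use the formula
$$\Gamma_k(z,v)=(2\pi v)^{-1/2}\int_0^\infty y^ke^{-(y-z)^2/(2v)}dy .$$
On the complex region $|z|\le3\log N$, $\mathrm{Re}\,v\ge\tau/2$, $|v|\le3$, we have $\mathrm{Re}(1/v)\ge\tau/18$. The formula therefore defines a holomorphic function there, bounded by $e^\Lambda$. The region contains the product of the Bernstein ellipses of parameter $1+c\tau$ around the two real intervals.

The standard Chebyshev coefficient bound (Trefethen, 2013, Theorem 8.1), applied in each variable, bounds the coefficient of bidegree $(n_1,n_2)$ by $4e^\Lambda(1+c\tau)^{-n_1-n_2}$. Truncating at polylogarithmic degree gives a tiny error and monomial coefficients bounded by $e^\Lambda$. By (4), the functions $\sigma^k-R_k$ are entire and bounded by $e^\Lambda$ for $|z|\le3\log N$, so the same argument applies to them. $\square$

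## B Proof of Theorem 2

Let $M=N^c$, with $c$ to be chosen. In this appendix, $\Xi$ denotes a power of $M$ whose exponent depends only on $L$, and not on $c$. *Very likely* means with failure probability at most $N^Ce^{-M^4}$.

The basic step prunes one layer in order to steer a few neurons of the next.

**Lemma 12 (Steering).** *Consider a layer with incoming Gaussian rows $w_1,\dots,w_N$ and outgoing Gaussian weights $\alpha_{ai}$. Let $\phi_1,\dots,\phi_n$ be fixed polynomials of degree at most $r$, where $n\le M$, $r^r\le M$ and $\mathbb E\phi_a(w)^2\le\Xi$. Set $\phi_a=0$ for $a>n$.*

*There are a number $B=\Xi$ and a randomized choice of blocks, with union $S$, that have the following property. For each fixed $h$ with $|h|\le2$, very likely, for all $a$,*
$$\frac1{\sqrt N}\sum_{i\in S}\alpha_{ai}\,\sigma(\langle w_i,h\rangle)=\frac{\sqrt K}{2B}\;\mathbb E[\phi_a(w)\sigma(\langle w,h\rangle)]\pm\Xi .$$
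*The choice of blocks does not depend on $h$.*

*Proof.* For block $k$, with $i$ ranging over that block, define
$$T_k=\frac1{\sqrt b}\sum_i\sum_{a\le n}\alpha_{ai}\phi_a(w_i),\qquad Y_{k,a}=\frac1{\sqrt b}\sum_i\alpha_{ai}\,\sigma(\langle w_i,h\rangle).$$
Then $\mathbb EY_{k,a}=0$ and $\mathbb E[T_kY_{k,a}]=\mathbb E[\phi_a(w)\sigma(\langle w,h\rangle)]$. Moreover, $Y_{k,a}$ has bounded subexponential norm.

The score $T_k$ is a Gaussian polynomial of degree at most $r+1$, with $\mathbb ET_k^2\le\Xi$. Hypercontractivity (Janson, 1997, Chapter 5) gives $\|T_k\|_{L^p}\le p^{(r+1)/2}\|T_k\|_{L^2}$ for $p\ge2$. Take $p=\lceil4\log N\rceil$. Since $r\le2\log M/\log\log M$, we have $p^{(r+1)/2}\le M^2$ for large $N$. We can thus choose $B=\Xi$ with $B\ge e\|T_k\|_{L^p}$, so that $\Pr(|T_k|>B)\le N^{-4}$.

Let $\tilde T_k$ be $T_k/B$ clipped to $[-1,1]$. Keep block $k$ with probability $(1+\tilde T_k)/2$, using independent coins, and let $\chi_k$ indicate that it is kept. By Hölder's inequality,
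$$\mathbb E[\chi_kY_{k,a}]=\frac1{2B}\mathbb E[T_kY_{k,a}]+O(N^{-2}).$$
The variables $\chi_kY_{k,a}$ are independent over $k$ and have bounded subexponential norm. The left side of the claim equals $K^{-1/2}\sum_k\chi_kY_{k,a}$. Now (T3) with $s=M^4$ finishes the proof. $\square$

Fix $F\in\mathcal F_\ell(M)$. Divide each $A_j$ by $M^2$, which scales $F$ by $M^{-2\ell-2}$. Every row now has $\ell_1$ norm at most $1$. Let
$$p_1=A_1\mathbf m_r(x),\qquad p_{j+1}=A_{j+1}\sigma(p_j),$$
so that $F=M^{2\ell+2}p_{\ell+1}$. We construct a mask that does not depend on $x$, and first analyze it at a fixed $x\in\mathbb S$.

**Obtaining the monomials.** Leave the first $L-2\ell-1\ge1$ layers unpruned, normalize each by $\sqrt{2/N}$, and call their output $h$.

At the first layer, let $\nu_0=\sqrt{\pi/N}\,(1,\dots,1)$, and let $\nu_1,\dots,\nu_d$ be the columns of $\sqrt{2/N}\,W_1$. At each further unpruned layer, multiply these vectors by $\sqrt{2/N}\,W_t$. Put $x_0=1$. By (2), (T3) and $\mathbb E\sigma(Z)=1/\sqrt{2\pi}$, very likely
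$$|\nu_i|\le2^L,\qquad|h|=1\pm\Xi N^{-1/2},\qquad\langle\nu_i,h\rangle=x_i\pm\Xi N^{-1/2}\quad(0\le i\le d).$$

Every monomial has the form $x_{i_1}\cdots x_{i_r}$ with indices in $\{0,\dots,d\}$. Since $r$ is even, the Hermite coefficient $a_r=\mathbb E[\mathrm{He}_r(Z)\sigma(Z)]$ satisfies $|a_r|=(r-3)!!/\sqrt{2\pi}\ge1/\sqrt{2\pi}$. Let $\phi$ be $1/a_r$ times the Wick product of $\langle w,\nu_{i_1}\rangle,\dots,\langle w,\nu_{i_r}\rangle$, that is, the degree-$r$ Hermite component of their product. Wick's formula (Janson, 1997, Chapter 3) gives
$$\mathbb E\phi^2\le2\pi\,r!\,4^{Lr}\le\Xi,\qquad\mathbb E[\phi(w)\sigma(\langle w,h\rangle)]=|h|^{1-r}\prod_{k=1}^r\langle\nu_{i_k},h\rangle .$$
Taking linear combinations, we obtain polynomials $\phi_a$ such that
$$\mathbb E[\phi_a(w)\sigma(\langle w,h\rangle)]=\gamma_j\,(p_{j,a}(x)\pm\epsilon_j)\tag{11}$$
holds for $j=1$, with $\gamma_1=1$ and $\epsilon_1=\Xi N^{-1/2}$.

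**Simulating one ReLU layer.** Suppose that (11) holds for some $j\le\ell$, with $|h|\le2$. We use the next two layers, whose incoming weights are independent of everything used so far. In the second of them, keep the first $\lceil M/b\rceil$ blocks. Prune the first by Lemma 12.

Let $z$ be the vector of retained preactivations in the second layer, divided by $\sqrt N$. The steered coordinates satisfy
$$z_a=\frac{\sqrt K\gamma_j}{2B}\,(p_{j,a}\pm\epsilon_{j+1}),\qquad\epsilon_{j+1}=\epsilon_j+\frac\Xi{\sqrt K\gamma_j}.$$
They are also bounded by $\Xi\sqrt K$, by the Cauchy–Schwarz inequality. The other coordinates, of which there are at most $b+M$, are bounded by $\Xi$. Hence $|z|\le\Xi\sqrt{\max\{K,b\}}$.

Let $h'$ be $\sigma(z)$ divided by this deterministic bound. Then $|h'|\le1$, and its steered coordinates are
$$h'_a=\gamma_{j+1}\,(\sigma(p_{j,a})\pm\epsilon_{j+1}),\qquad\gamma_{j+1}=\frac{\gamma_j}\Xi\min\{1,\sqrt{K/b}\}.$$
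By (2), the linear forms $\phi_{a'}(w)=2\sum_a(A_{j+1})_{a'a}w^{(a)}$, where $w^{(a)}$ is the $a$-th coordinate of $w$, satisfy (11) for $j+1$ and $h'$.

**The output.** After $\ell$ such steps, one hidden layer remains. Prune it by Lemma 12, with the output as the steered neuron. All our normalizations combine into a single gain $0<\lambda\le N^C$, and very likely
$$|\lambda g_S(x)-F(x)|\le\Xi\,\big(\min\{K,\ K^{\ell+1}/b^\ell\}\big)^{-1/2}.$$
Now $K\ge N^\delta$, and $K^{\ell+1}/b^\ell=N^{(2\ell+1)(\beta_\ell-\beta)}\ge N^\delta$. For $c$ small enough, the error is at most $N^{-c}/3$.

**Uniformity and running time.** Very likely, all weights are bounded by $N$. Then $\lambda g_S$ and $F$ are $N^C$-Lipschitz on $\mathbb S$, so it suffices to check a net of $\exp(Cd\log N)$ inputs. Rounding matrix entries gives a uniform $N^{-c}/3$-net of $\mathcal F_\ell(M)$ with $\exp(CM^2\log N)$ elements. Since $d\le M$, a union bound over both nets fails with probability at most $e^{-M}$.

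The algorithm only computes the vectors $\nu_i$ and the scores $T_k$, and tosses one coin per block. Each Wick product has at most $r^r\le M$ terms, so $N^C$ operations suffice. $\square$

## C Proofs of the Corollaries

*Proof of Corollary 3.* Choose $\delta$ with $\beta_{\ell+1}+2\delta\le\beta\le\beta_\ell-2\delta$. If item 2 holds, take a quasi-polynomial $N\ge M_d^{1/c}$ with granularity tending to $\beta$, and apply Theorem 2.

Conversely, suppose that item 1 holds with sets $G_d$. For large $d$, the measure $\mu$ conditioned on $G_d$ is spread, because $8e^{-d/8}\le N^{-10}$. Apply Theorem 1 to this measure and to $f_d/2$. It yields members of $\mathcal F_\ell$ of quasi-polynomial size whose error tends to $0$ on sets of measure tending to $1$. Fixing one successful realization for each $d$ makes these functions and sets deterministic. $\square$

*Proof of Corollary 4.* Item 1 follows from Theorem 2 with $\ell=1$, since $f\in\mathcal F_1(4d^2)$. Homogeneity extends the bound from the sphere to the ball.

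For item 2, apply Theorem 1 with $\ell=0$ and the uniform measure, for which $\|f\|_2^2=1/2$. It suffices to prove that
$$\|F-f\|_{2,G}\ge c/r^2\tag{12}$$
for every polynomial $F$ of degree at most an even $r$ with $2\le r\le\log^CN$, and every $G$ with $\mu(G)\ge1-N^{-c}$. Indeed, every ticket then has error at least $\log^{-C}N$. This exceeds $\varepsilon$ when $\log N\le\varepsilon^{-c}$ and $c$ is small.

Let $k=r+2$. Take a uniformly random orthonormal pair $e,e'$, put $x(\varphi)=e\cos\varphi+e'\sin\varphi$, and define
$$T(h)=\frac1{2k}\sum_{j=0}^{2k-1}(-1)^j\,h\big(x(\pi j/k)\big).$$
This functional retains exactly the frequencies congruent to $k$ modulo $2k$. In particular, $T(F)=0$.

On the circle, $f(x(\varphi))=\varrho\,\sigma(\cos(\varphi-\varphi_0))$. Here $\varphi_0$ is uniform and independent of $\varrho$, while $\mathbb E\varrho^2=2$ and $\mathbb E\varrho^4\le8$. At each even frequency $n\ne0$, the Fourier coefficient of $\sigma(\cos\varphi)$ has modulus $1/(\pi(n^2-1))$. It follows that
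$$\mathbb E\,T(f)^2\ge ck^{-4},\qquad\mathbb E\,T(f)^4\le Ck^{-8}.$$

Let $\mathcal E$ be the event that all $2k$ sample points lie in $G$. Each point is uniform on $\mathbb S$, so $\Pr(\mathcal E^c)\le2kN^{-c}=o(1)$. Two applications of the Cauchy–Schwarz inequality give
$$\|F-f\|_{2,G}^2\ \ge\ \mathbb E\big[T(f-F)^2\mathbf 1_{\mathcal E}\big]\ \ge\ ck^{-4}-Ck^{-4}\sqrt{\Pr(\mathcal E^c)} .$$
For large $N$, this proves (12). $\square$
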